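\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the number of linear solves needed for the feedback gain of large-scale algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riccati ADI methods for $A^HX+XA+C^HC-XBB^HX=0$ with $m$ inputs and $p$ outputs all generate the same iterates $X_j$. Their known implementations solve at least $p$ large linear systems per shift. Here it is shown that $r=\min\{p,2m\}$ is the right number if only the feedback gain $K_j=X_jB$ is wanted. An algorithm is given which computes $K_j$ with $2m$ solves per shift, even if $C^HC$ has full rank. Conversely, for generic data of order $n\ge 2jr$, every deterministic algorithm which accesses $A$ through matrix-vector products and linear solves needs $jr$ of them to compute $K_j$. The factor $r$ persists when arbitrary approximations to the exact gain $XB$ are admitted. For large $n$, bounded $B$ and $C$, and open- and closed-loop numerical ranges in a given convex body in the open left half plane, no such algorithm improves on the worst-case error of $K_j$ at equal cost by more than a factor polynomial in $j$ and $r$. All results refer to exact arithmetic.
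\end{abstract}

\section{Introduction}
We consider the continuous-time algebraic Riccati equation
\begin{equation}\label{ric}
0=\mathcal R(X):=A^HX+XA+C^HC-XBB^HX
\end{equation}
with a large matrix $A\in\C^{n\times n}$ and with $B\in\C^{n\times m}$, $C\in\C^{p\times n}$. Whenever we speak of its solution $X$, we assume that a Hermitian solution exists for which $A_\star=A-BB^HX$ is stable. This solution is unique and positive semidefinite. In linear-quadratic control the quantity of interest is the feedback gain $K=XB$. The number $m$ of actuators is usually small. The number $p$ is dictated by the state weight $Q=C^HC$, and it equals $n$ if the whole state is penalized. We therefore do not assume $p\ll n$.

Our starting point is the work of Bertram and Fa\ss bender \cite{BF}. For $j$ shifts in the open right half plane $\C_+$, they characterize the Riccati ADI iterate $X_j$ as the only approximation of rank $jp$ on the associated block rational Krylov subspace whose residual has rank $p$. Every basis of this subspace gives an algorithm for $X_j$, and these algorithms differ in cost. Let each right-hand side count as one solve. Then RADI \cite{RADI}, implemented with the Sherman--Morrison--Woodbury formula, takes $m+p$ solves per shift, whereas \cite[Algorithm 2]{BF} takes $p$. The count $p$ is also that of \cite{LS,MOR} and of the more recent implementations which extract $X_j$ from a Lyapunov ADI run \cite{UADI,GRADI}. See \cite{comp} for the cost of other low-rank solvers.

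Since $X_j$ is now defined without reference to an algorithm, one may ask for the cheapest of all ways to compute its gain. \emph{How many solves does $K_j=X_jB$ require?} We will see that the answer is $jr$, where
\[
r=\min\{p,2m\}.
\]
For the upper bound we give an algorithm with $2m$ solves per shift. It uses $Q$ only in $jm$ matrix-vector products and has a computable termination criterion. The lower bound holds for generic data with $n\ge 2jr$ and for all deterministic, adaptive algorithms which access $A$ and $A^H$ through products and solves. These may use other shifts and closed-loop matrices. In this sense \cite[Algorithm 2]{BF} is optimal for the gain exactly when $p\le 2m$. For $p>2m$ the count drops by the factor $p/(2m)$.

One might suspect that the lower bound only reflects the demand for one particular iterate. Our second main result shows otherwise. Consider the equations with bounded $B$ and $C$ whose open- and closed-loop numerical ranges lie in a compact convex subset of the open left half plane $\C_-$ with nonempty interior. For large $n$, we determine the smallest worst-case error in $K$ attainable with $N$ products and solves, up to a polynomial factor. Riccati ADI with $\lfloor N/r\rfloor$ shifts attains it. So on this class no projection method and no Newton method has a better worst-case rate per solve.

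It is known in other settings that the gain can be approximated at a cost governed by $m$. The adjoint of the direct-adjoint method \cite{PL,SP} does so by repeated time integration. The incremental Newton--Kleinman iteration \cite{BI,Reis} has constant terms of rank at most $m$ from its second step on. Constant terms of full rank can also be treated if the coefficients are hierarchically structured \cite{MS}. These methods do not produce $K_j$. For lower bounds on the number of matrix-vector products for linear systems see \cite{Nem,DEM}. We borrow from \cite{Nem} the principle of changing the matrix where it has not been inspected. We are not aware of an earlier sharp count of the linear solves needed for a Riccati gain.

Section \ref{sec:pre} expresses the iterates for \eqref{ric} and for its dual equation through one matrix. The new algorithm is derived in Section \ref{sec:alg}. Section \ref{sec:aux} fixes the model of computation and constructs the equations used for the lower bounds. The two main results are proved in Section \ref{sec:main}. Throughout, $\|\cdot\|$ is the spectral norm.

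\section{Preliminaries and Auxiliary Results}\label{sec:pre}
Let $s_1,\dots,s_j\in\C_+$ be shifts, not necessarily distinct, such that all $A^H-s_kI$ are nonsingular. We recall the following from \cite[Theorem 4.1 and Algorithm 1]{BF}. Let $A^HZ=C^Hh+ZH$, where $[C^H~~Z]$ has full column rank and $H$ is block upper triangular with diagonal blocks $s_kI_p$. Then
\begin{equation}\label{bf}
X_j=Z\tilde Y^{-1}Z^H,\qquad\text{where}\quad \tilde YH+H^H\tilde Y=h^Hh+Z^HBB^HZ.
\end{equation}
The matrix $X_j$ depends neither on the basis $Z$ nor on the order of the shifts.

We use the basis of the Lyapunov ADI iteration. Let $\gamma\in\mathbb R^j$ have the entries $\gamma_k=\sqrt{2\re s_k}$. Let $L\in\C^{j\times j}$ be upper triangular with $L_{kk}=\bar s_k$ and $L_{ik}=\gamma_i\gamma_k$ for $i<k$. Then
\begin{equation}\label{LL}
L+L^H=\gamma\gamma^T.
\end{equation}
Put $\theta(z)=\prod_{k=1}^j(z+s_k)/(z-\bar s_k)=\det(zI+L^H)/\det(zI-L)$. The determinant formula for rank-one updates gives
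\begin{equation}\label{theta}
\gamma^T(zI-L)^{-1}\gamma=\theta(z)-1,\qquad \gamma^T(zI+L^H)^{-1}\gamma=1-1/\theta(z).
\end{equation}
We write $\Gamma_q=\gamma\otimes I_q$, $L_q=L\otimes I_q$ and
\[
\bA=I_j\otimes A-L_n,\qquad \bB=I_j\otimes B,\qquad \bC=I_j\otimes C.
\]
The matrix $\bA$ is block triangular with diagonal blocks $A-\bar s_kI$, hence nonsingular. Define
\[
Z^H=\bC\bA^{-1}\Gamma_n,\qquad W=\Gamma_n^T\bA^{-1}\bB,\qquad F=\bC\bA^{-1}\bB.
\]
By \eqref{theta} we have $\theta(A)=I+\Gamma_n^T\bA^{-1}\Gamma_n$.

\begin{lemma}\label{lem:id}
It holds that $F\Gamma_m=Z^HB$, $\Gamma_p^TF=CW$ and
\begin{equation}\label{brad}
A^HZ=C^H\Gamma_p^T+ZL_p^H,\qquad AW=B\Gamma_m^T+WL_m.
\end{equation}
The matrices $\tilde Y=I+FF^H$ and $M=I+F^HF$ are the unique solutions of
\begin{align}
\tilde YL_p^H+L_p\tilde Y&=\Gamma_p\Gamma_p^T+Z^HBB^HZ,\label{lyapY}\\
ML_m+L_m^HM&=\Gamma_m\Gamma_m^T+W^HQW.\label{lyapM}
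\end{align}
\end{lemma}
\begin{proof}
The first two identities follow from $\bB\Gamma_m=\Gamma_nB$ and $\Gamma_p^T\bC=C\Gamma_n^T$. The matrix $\bA^{-1}$ commutes with $L_n$ and with $I_j\otimes A=\bA+L_n$. Hence
\[
Z^HA=\bC(\bA+L_n)\bA^{-1}\Gamma_n=\Gamma_pC+L_pZ^H,\qquad AW=\Gamma_n^T\bA^{-1}(\bA+L_n)\bB,
\]
which is \eqref{brad}, and also $L_pF=FL_m$. The latter and \eqref{LL} yield
\[
FF^HL_p^H+L_pFF^H=F\Gamma_m\Gamma_m^TF^H,\qquad F^HFL_m+L_m^HF^HF=F^H\Gamma_p\Gamma_p^TF.
\]
Adding \eqref{LL} in block form gives \eqref{lyapY} and \eqref{lyapM}. The solutions are unique because the spectrum of $L$ lies in $\C_+$.
\end{proof}

With the blocks in reverse order, the first relation in \eqref{brad} has the form required in \eqref{bf}. Thus
\begin{equation}\label{Xj}
X_j=Z(I+FF^H)^{-1}Z^H.
\end{equation}
This form of the iterate is due to Massoudi, Opmeer and Reis \cite{MOR}. Through \eqref{brad} and \eqref{lyapY} it can be evaluated with $jp$ solves. In the same way,
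\[
P_j=WM^{-1}W^H\qquad\text{and}\qquad \tilde R_j=B+WM^{-1}\Gamma_m
\]
are the Riccati ADI iterate and its residual factor for the dual equation $AP+PA^H+BB^H-PQP=0$ and the shifts $\bar s_k$.

\begin{remark}
We take \eqref{Xj} as the definition of $X_j$ also if $[C^H~~Z]$ is rank deficient, as it must be for $p=n$. This is still the RADI iterate whenever the latter exists. Indeed, pass to $\operatorname{diag}(A,A_1)$, $\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$, $[C~~C_1]$ with $A_1,C_1$ chosen to restore full rank. Both \eqref{Xj} and the RADI recurrence then reproduce their original results in the leading $n\times n$ block.
\end{remark}

\section{New Algorithm}\label{sec:alg}
\subsection{Computing the gain in two sweeps}
Let $U=M^{-1}\Gamma_m$, with block rows $U_k\in\C^{m\times m}$. From \eqref{Xj} and Lemma \ref{lem:id} we obtain
\begin{equation}\label{Kj}
K_j=Z(I+FF^H)^{-1}F\Gamma_m=ZFU=\Gamma_n^T\bA^{-H}(I_j\otimes Q)\,\bA^{-1}\bB U.
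\end{equation}
As it stands, this takes $3jm$ solves: $jm$ each for $W$, for $\bA^{-1}$ and for $\bA^{-H}$. The next lemma removes the second group.

\begin{lemma}\label{lem:state}
The matrix $\bL=I_j\otimes L_m^H+L\otimes I_{jm}$ is nonsingular, and
\[
\bA^{-1}\bB=(I_j\otimes W)\,\bL^{-1}(I_j\otimes\Gamma_m).
\]
\end{lemma}
\begin{proof}
The eigenvalues of $\bL$ are $s_i+\bar s_k\in\C_+$. Let $V=B+W\Gamma_m$. By \eqref{brad} and \eqref{LL} we have $AW=V\Gamma_m^T-WL_m^H$, and so
\begin{equation}\label{aux}
\bA(I_j\otimes W)=(I_j\otimes V)(I_j\otimes\Gamma_m^T)-(I_j\otimes W)\bL.
\end{equation}
The numerator of $1/\theta$ is the characteristic polynomial of $L$. Substituting $L$ for $z$ in the second identity of \eqref{theta} and using the Cayley--Hamilton theorem, we find
\[
(I_j\otimes\Gamma_m^T)\bL^{-1}(I_j\otimes\Gamma_m)=I_{jm}.
\]
Multiply \eqref{aux} from the right by $\bL^{-1}(I_j\otimes\Gamma_m)$. Its right-hand side becomes $I_j\otimes(V-W\Gamma_m)=\bB$.
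\end{proof}

\begin{algorithm}[ht]
\caption{Riccati ADI gain with $2m$ solves per shift}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $B$, $Q=C^HC$, shifts $s_1,\dots,s_j\in\C_+$ with all $A^H-s_kI$ nonsingular.
\Ensure $\hat K=K_j$.
\State Set $V=B$ and $\hat K=0$.
\For{$k=1,\dots,j$}
\State Solve $(A-\bar s_kI)W_k=\gamma_kV$ and set $V=V+\gamma_kW_k$.
\EndFor
\State Form $QW$ for $W=[W_1~\cdots~W_j]$. Solve \eqref{lyapM} and $MU=\Gamma_m$.
\For{$k=j,\dots,1$}
\State Solve $(L_m^H+\bar s_kI_{jm})\Xi_k=\Gamma_mU_k-\gamma_k\sum_{i>k}\gamma_i\Xi_i$.
\EndFor
\For{$k=1,\dots,j$}
\State Set $\hat K=\hat K+\gamma_k(A^H-s_kI)^{-1}\bigl(\gamma_k\hat K+(QW)\Xi_k\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If all $A^H-s_kI$ are nonsingular, Algorithm \ref{alg} does not break down and returns $K_j$. It takes $2jm$ solves of order $n$, $jm$ products with $Q$, and $O(nj^2m^2+j^3m^3)$ further operations.
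\end{theorem}
\begin{proof}
The first loop solves the second equation in \eqref{brad} block column by block column. Equation \eqref{lyapM} has the unique solution $M\succeq I$. The second loop is block back substitution for $\bL\Xi=(I_j\otimes\Gamma_m)U$. By Lemma \ref{lem:state}, $W\Xi_k$ is therefore the $k$th block of $\bA^{-1}\bB U$. The blocks $\Psi_k$ of $\bA^{-H}(I_j\otimes Q)\bA^{-1}\bB U$ satisfy
\[
(A^H-s_kI)\Psi_k=QW\Xi_k+\gamma_k\sum_{i<k}\gamma_i\Psi_i.
\]
So the third loop accumulates $\sum_k\gamma_k\Psi_k$, which is $K_j$ by \eqref{Kj}. The operation count can be read off.
\end{proof}

\begin{remark}
Both sweeps can use the same factorizations if these are kept. Otherwise each matrix is factorized twice. The algorithm stores $O(jm)$ vectors of length $n$. It delivers neither $X_j$ nor the earlier gains $K_1,\dots,K_{j-1}$.
\end{remark}

\subsection{Error and termination criterion}
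The usual residual factor has $p$ columns and is not available here. The dual factor $\tilde R_j=B+WU$ has $m$ columns and is known after the first sweep. We show that it controls the error of the gain, so the first sweep can be continued until $\tilde R_j$ is small. Identity \eqref{err} is the analogue for several shifts of a standard identity for doubling algorithms \cite{LX}. See also \cite[Theorem 4.1]{LS}.

\begin{theorem}\label{thm:err}
Let the stabilizing solution $X$ exist and let $\Theta=\theta(A_\star)$. Then
\begin{equation}\label{err}
X-X_j=\Theta^H(X+XP_jX)\Theta.
\end{equation}
In particular $0\preceq X_j\preceq X$. Moreover, $\|K-K_j\|\le\|X\|\,\|\tilde R_j\|$.
\end{theorem}
\begin{proof}
Put $\bX=I_j\otimes X$, $\bA_\star=I_j\otimes A_\star-L_n$ and $\bx=\bA_\star^{-1}\Gamma_n$, so that $\Theta=I+\Gamma_n^T\bx$. Let $u=\bB^H\bX\bx$ and $y=\bC\bx$. Equations \eqref{ric} and \eqref{LL} give $\bA^H\bX+\bX\bA_\star=-\bC^H\bC-\Gamma_nX\Gamma_n^T$. Hence
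\[
\bx=\bA^{-1}(\Gamma_n+\bB u),\qquad \bX\bx=-\bA^{-H}(\bC^Hy+\Gamma_nX\Theta).
\]
We multiply the first relation by $\bC$ and by $\Gamma_n^T$, and the second by $\bB^H$ and by $\Gamma_n^T$. This yields
\begin{align*}
y&=Z^H+Fu, & \Theta&=\theta(A)+Wu,\\
u&=-F^Hy-W^HX\Theta, & X&=Zy+\theta(A)^HX\Theta.
\end{align*}
The two equations on the left have the solution
\[
u=-M^{-1}(F^HZ^H+W^HX\Theta),\qquad y=\tilde Y^{-1}Z^H-FM^{-1}W^HX\Theta.
\]
With $\Phi=\theta(A)-WM^{-1}F^HZ^H$, those on the right become
\[
(I+P_jX)\Theta=\Phi,\qquad X-X_j=\Phi^HX\Theta.
\]
This proves \eqref{err}. Next, $\Phi B=B+W\Gamma_m-WM^{-1}F^HF\Gamma_m=\tilde R_j$. Therefore
\[
B^H(X-X_j)B=\tilde R_j^HX^{1/2}(I+X^{1/2}P_jX^{1/2})^{-1}X^{1/2}\tilde R_j\preceq\tilde R_j^HX\tilde R_j.
\]
The last claim follows from $(X-X_j)^2\preceq\|X\|(X-X_j)$.
\end{proof}

\section{Auxiliary Results for the Lower Bounds}\label{sec:aux}
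\subsection{The model of computation}
An \emph{algorithm} is a deterministic procedure which knows $B$ and $C$ and learns about $A$ only through \emph{queries}. In a query it selects $\hat A\in\{A,A^H\}$ and $v\in\C^n$. It then asks either for $\hat Av$, or for the solution of
\[
(\hat A+S)x=v
\]
with a matrix $S\in\C^{n\times n}$ of its choice. If $\hat A+S$ is singular, it is told so and receives a nonzero null vector. Its guarantees must hold whichever null vector is supplied. Queries may depend on earlier answers, and all other work is free.

The choice $S=-sI$ gives shifted solves, and $S=-K_kB^H-sI$ gives the systems of RADI and of Newton--ADI methods. Our lower bounds thus do not depend on how closed-loop systems are solved.

\begin{lemma}\label{lem:blind}
Suppose that an algorithm stops after $N$ queries on $(A,B,C)$. Then there is a subspace $\mathcal W\subset\C^n$ of codimension at most $N$ with the following property. For each $w\in\mathcal W$ and all but finitely many $t\in\mathbb R$, the same answers are valid for $(A+tww^H,B,C)$ and lead to the same output.
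\end{lemma}
\begin{proof}
Record $v$ for each product and the returned vector for each solve. Let $\mathcal W$ be the orthogonal complement of the recorded vectors. For $w\in\mathcal W$, the Hermitian matrix $tww^H$ annihilates all of them. So each answer stays valid unless a nonsingular $\hat A+S$ becomes singular. This happens for at most one $t$ per query, as $\det(\hat A+S+tww^H)$ is affine in $t$.
\end{proof}

\subsection{A family of test equations}
We need equations whose gain is sensitive to many different changes of $A$. The gradient with respect to $A$ of a linear functional of $XB$ has the form $XP+PX$. Here $X$ and $P$ solve matrix equations with constant terms $C^HC$ and $BE^H+EB^H$, of rank at most $p$ and $2m$. This is the origin of $r$. We now arrange that the gradient has large rank and that its nonzero eigenvalues are of comparable size.

Let $q=\lfloor r/2\rfloor$ and let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$. Start with $B_1=[e_1~\cdots~e_q]$ and $E_1=[e_{q+1}~\cdots~e_{2q}]$. If $r$ is odd, append $e_r$ to $B_1$ and $e_r/2$ to $E_1$. As $r\le 2m$, both matrices can be filled up with zero columns to size $r\times m$. Then $J=B_1E_1^T+E_1B_1^T$ is a symmetric permutation matrix. Define
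\[
B_0=\frac1{\sqrt2}\begin{bmatrix}B_1\\B_1\end{bmatrix},\quad
E_0=\frac1{\sqrt2}\begin{bmatrix}E_1\\E_1\end{bmatrix},\quad
Q_0=\begin{bmatrix}I_r&0\\0&0_r\end{bmatrix},\quad J_0=B_0E_0^T+E_0B_0^T.
\]
These four matrices have norm at most $1$, and
\begin{equation}\label{Sigma}
\Sigma=Q_0J_0+J_0Q_0=\frac12\begin{bmatrix}2&1\\1&0\end{bmatrix}\otimes J.
\end{equation}
Each eigenvalue $\lambda=\pm1$ of $J$ contributes the eigenvalues $\lambda(1\pm\sqrt2)/2$. So $\Sigma$ has $r$ eigenvalues above $1/5$ and $r$ eigenvalues below $-1/5$.

Let $D\in\C^{\ell\times\ell}$ be stable, $b\in\C^{\ell}$ and $c\in\C^{1\times\ell}$. Define the Gramians by $DP_D+P_DD^H=-bb^H$ and $D^HX_D+X_DD=-c^Hc$. We say that $(D,b,c)$ has \emph{level} $\varepsilon>0$ if
\begin{equation}\label{level}
X_DP_D=\varepsilon^2I,\qquad X_Db=\varepsilon c^H.
\end{equation}
These are the relations familiar from all-pass systems \cite{Glo}. If $L$ and $\gamma$ are built from any $\ell$ shifts and $T$ is nonsingular, then
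\begin{equation}\label{triple}
(D,b,c)=(-TL^HT^{-1},\ \varepsilon T\gamma,\ \gamma^TT^{-1})
\end{equation}
has level $\varepsilon$, because \eqref{LL} gives $P_D=\varepsilon^2TT^H$ and $X_D=(TT^H)^{-1}$.

To treat the Lyapunov and the Riccati equation together, let $\chi\in\{0,1\}$. The matrix $Q_0+\chi\varepsilon^2Q_0B_0B_0^TQ_0$ is positive semidefinite of rank $r\le p$, so it equals $C_0^HC_0$ for some $C_0\in\C^{p\times2r}$. Set
\begin{equation}\label{test}
A=D\otimes I_{2r},\quad B=b\otimes B_0,\quad C=c\otimes C_0,\quad
E_\chi=b\otimes(E_0+\chi\varepsilon^2J_0Q_0B_0).
\end{equation}
We abbreviate the last matrix by $E$.

\begin{lemma}\label{lem:sens}
Let $(D,b,c)$ have level $\varepsilon$ and let $\Delta$ be Hermitian. For the data \eqref{test}, the matrix $X_D\otimes Q_0$ solves
\begin{equation}\label{pert}
(A^H+t\Delta)X+X(A+t\Delta)+C^HC-\chi XBB^HX=0
\end{equation}
at $t=0$. If $X(t)$, $t\in\mathbb R$ near $0$, is a differentiable family of Hermitian solutions with $X(0)=X_D\otimes Q_0$, then
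\[
2\re\tr\bigl(E^H\dot X(0)B\bigr)=\varepsilon^2\tr\bigl(\Delta(I_\ell\otimes\Sigma)\bigr).
\]
\end{lemma}
\begin{proof}
For $X=X_D\otimes Q_0$ we have $A^HX+XA=-c^Hc\otimes Q_0$ and $XB=\varepsilon c^H\otimes Q_0B_0$. The first claim follows from the choice of $C_0$. Differentiation at $t=0$ gives
\[
\Delta X+X\Delta=-(A^H\dot X+\dot XA)+\chi(\dot XBB^HX+XBB^H\dot X).
\]
Let $P=P_D\otimes J_0$ and $E'=b\otimes E_0$. Then $AP+PA^H=-(BE'^H+E'B^H)$. Multiplying by $P$ and taking traces, we get
\[
\tr\bigl(\Delta(XP+PX)\bigr)=2\re\tr\bigl((E'+\chi PXB)^H\dot XB\bigr).
\]
By \eqref{level} and \eqref{Sigma}, $XP+PX=\varepsilon^2I_\ell\otimes\Sigma$ and $E'+\chi PXB=E$.
\end{proof}

The data \eqref{test} have order $2\ell r$. For larger $n$ we append to $A$ a diagonal block $\lambda I$, with $\lambda$ an eigenvalue of $D$, and pad $B,C,E,X,P$ and $I_\ell\otimes\Sigma$ with zeros. The lemma and its proof are unaffected.

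\section{Main Results}\label{sec:main}
\subsection{Computing the Riccati ADI gain}
\begin{theorem}\label{thm:exact}
Fix $m,p\ge1$ and $s_1,\dots,s_j\in\C_+$, and let $r=\min\{p,2m\}$.
\begin{itemize}
\item[(a)] If all $A^H-s_kI$ are nonsingular, $K_j$ can be computed with $jr$ shifted solves.
\item[(b)] Let $n\ge2jr$. There is a nonzero polynomial $\pi$ in the real and imaginary parts of the entries of $(A,B,C)$ with the following property. If $\pi(A,B,C)\ne0$, then every algorithm which returns $K_j(A',B,C)$ for all $A'$ in a neighborhood of $A$ makes at least $jr$ queries on $(A,B,C)$.
\end{itemize}
If the shifts are real and distinct, (b) also holds with $A$ and $A'$ restricted to Hermitian matrices.
\end{theorem}
\begin{proof}
For (a), use \eqref{Xj} if $p\le2m$ and Algorithm \ref{alg} otherwise.

For (b), take \eqref{triple} for the given shifts with $\varepsilon=1$ and $T=I$. Let $(A_\circ,B_\circ,C_\circ)$ and $E$ be the data \eqref{test} with $\chi=0$, padded to order $n$. Keep $E$ fixed. Wherever $K_j$ is defined, let $G=G(A,B,C)$ be the Hermitian matrix with
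\[
\frac{d}{dt}\Big|_{t=0}2\re\tr\bigl(E^HK_j(A+t\Delta,B,C)\bigr)=\tr(\Delta G)\qquad\text{for all }\Delta=\Delta^H.
\]
Suppose that an algorithm as in (b) makes $N$ queries. By Lemma \ref{lem:blind}, $w^HGw=0$ for all $w$ in a subspace of codimension at most $N$. By polarization the compression of $G$ to this subspace vanishes. Hence $\operatorname{rank}G\le2N$.

By \eqref{Xj}, the entries of $G$ are rational functions of the real and imaginary parts of the data. It thus suffices to find one point with $\operatorname{rank}G\ge2jr$. For $\pi$ we can then take the numerator of a minor of order $2jr$ which does not vanish there, multiplied by $\prod_k\det(A^H-s_kI)$.

For real $\beta\ne0$, and with $Z,F$ formed from $(A,B_\circ,C_\circ)$, we have
\[
\beta^{-1}K_j(A,\beta B_\circ,C_\circ)=Z(I+\beta^2FF^H)^{-1}Z^HB_\circ.
\]
The right-hand side is smooth in $(A,\beta)$ near $(A_\circ,0)$ and equals $ZZ^HB_\circ$ for $\beta=0$. Theorem \ref{thm:err} with $B=0$ gives $ZZ^H=X-\theta(A)^HX\theta(A)$, where $A^HX+XA+C_\circ^HC_\circ=0$. The numerator of $\theta$ is the characteristic polynomial of $D$, so $\theta(A_\circ)=0$. Therefore $ZZ^H$ and $X$ have the same derivative at $A_\circ$. Now Lemma \ref{lem:sens} shows
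\[
\lim_{\beta\to0}\beta^{-1}G(A_\circ,\beta B_\circ,C_\circ)=\operatorname{diag}(I_j\otimes\Sigma,0).
\]
The limit has rank $2jr$, so any small $\beta\neq0$ provides the required point.

For real and distinct shifts, choose $T$ in \eqref{triple} such that $D$ is real and diagonal. Then $A_\circ$ is Hermitian. As only Hermitian perturbations were used, the argument applies within the real vector space of data with Hermitian $A$.
\end{proof}

\subsection{Approximating the exact gain}
We now allow any approximation to $K$. Let $\Omega$ be a compact convex set which lies in a strip $-\kappa\le\re z\le-1$ and contains a closed disc of radius $1$, with center $z_0$, say. Then $\kappa\ge3$. This is a normalization: every compact convex subset of $\C_-$ with nonempty interior has such a multiple, and $X$ is invariant under $(A,B,C)\mapsto(\lambda A,\sqrt\lambda B,\sqrt\lambda C)$ for $\lambda>0$.

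For $\nu\ge1$, let $\mathcal C_n(\Omega,\nu)$ consist of all data of order $n$ with $m$ inputs and $p$ outputs such that $\|B\|,\|C\|\le\nu$ and the numerical ranges of $A$ and $A_\star$ lie in $\Omega$. Let $\mathcal E_N$ be the infimum of the worst-case error $\|K-\hat K\|$ on this class, taken over all algorithms which produce an output $\hat K$ after at most $N$ queries. Finally, let
\[
\rho_j=\inf_{s_1,\dots,s_j\in\C_+}\ \max_{z\in\Omega}\ \prod_{k=1}^j\left|\frac{z+s_k}{z-\bar s_k}\right|
\]
be the value of the ADI shift problem for $\Omega$.

The following lemma provides diagonal test equations whose level is close to $\rho_j$. It uses the classical device of Fekete points for the pseudo-hyperbolic distance $\delta(z,\zeta)=|z-\zeta|/|z+\bar\zeta|$ on $\C_-$; see \cite{Tsu}.

\begin{lemma}\label{lem:fekete}
Let $j\ge1$, $\ell=j+1$, $\tau=1/(4\kappa\ell)$ and $\Omega'=(1-2\tau)\Omega+2\tau z_0$. Then $\rho_j\ge(2\tau)^j$. Moreover, there is a triple $(D,b,c)$ of order $\ell$ and level $\varepsilon$ such that $D$ is diagonal with entries in $\Omega'$ and
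\[
\|b\|^2=\tau,\qquad\|c\|^2=\tfrac14,\qquad\tfrac14\tau^3\rho_j^2\le\varepsilon^2\le1.
\]
\end{lemma}
\begin{proof}
We have $|z+\bar z_0|\le|z-z_0|+2(\kappa-1)$. So $\delta(z,z_0)\le1/(2\kappa)$ implies $|z-z_0|\le1$ and thus $z\in\Omega$. In the variable $u=(z-z_0)/(z+\bar z_0)$, each $\theta$ is a Blaschke product of degree $j$ on the unit disc. By Jensen's formula its geometric mean on $|u|=1/(2\kappa)$ is at least $(2\kappa)^{-j}$. Hence $\rho_j\ge(2\kappa)^{-j}\ge(2\tau)^j$.

Let $\zeta_1,\dots,\zeta_\ell\in\Omega$ maximize $\prod_{i<k}\delta(\zeta_i,\zeta_k)$. These points are distinct, and for each $k$
\[
\prod_{i\ne k}\delta(\zeta_k,\zeta_i)=\max_{z\in\Omega}\prod_{i\ne k}\delta(z,\zeta_i)\ge\rho_j.
\]
Put $z_k=(1-2\tau)\zeta_k+2\tau z_0\in\Omega'\subset\Omega$. Then $|z_k-z_i|=(1-2\tau)|\zeta_k-\zeta_i|$. As $|\zeta_k+\bar\zeta_i|\ge2$ and $2\tau\kappa/(1-2\tau)\le1/(2j)$, we also have
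\[
|z_k+\bar z_i|\le(1-2\tau)|\zeta_k+\bar\zeta_i|+4\tau\kappa\le(1-2\tau)\Bigl(1+\frac1{2j}\Bigr)|\zeta_k+\bar\zeta_i|.
\]
Since $(1+1/(2j))^j<2$, it follows that $\prod_{i\ne k}\delta(z_k,z_i)\ge\rho_j/2$. Consider the partial fraction expansion
\[
\psi(z)=\prod_{k=1}^\ell\frac{z+\bar z_k}{z-z_k}=1+\sum_{k=1}^\ell\frac{a_k}{z-z_k},\qquad
|a_k|=\frac{2|\re z_k|}{\prod_{i\ne k}\delta(z_k,z_i)}.
\]
Here $2\le|a_k|\le4\kappa/\rho_j$, so $\sigma=\sum_k|a_k|$ satisfies $2\le\sigma\le1/(\tau\rho_j)$. Set
\[
D=\operatorname{diag}(z_k),\qquad \varepsilon=\frac{\sqrt\tau}{2\sigma},\qquad c_k=\sqrt{\frac{|a_k|}{4\sigma}},\qquad b_k=-\frac{\varepsilon a_k}{c_k}.
\]
The stated norms and the bounds on $\varepsilon$ follow, and $c(zI-D)^{-1}b=\varepsilon(1-\psi(z))$.

Let $L$ and $\gamma$ belong to the $\ell$ shifts $-z_k$. For these shifts $1/\theta=\psi$. By \eqref{theta}, the triple $(-L^H,\varepsilon\gamma,\gamma^T)$ also realizes $\varepsilon(1-\psi)$. This function has degree $\ell$, so both realizations are minimal and therefore similar. Thus $(D,b,c)$ has the form \eqref{triple} and has level $\varepsilon$.
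\end{proof}

\begin{theorem}\label{thm:rate}
Let $\Omega,\kappa,\nu$ be as above and $r=\min\{p,2m\}$. Let $j\ge1$, $jr\le N<(j+1)r$ and $n\ge2(j+1)r$. Then
\[
\frac{\rho_j^2}{20\,r^2\,(4\kappa(j+1))^5}\ \le\ \mathcal E_N\ \le\ 4\nu^7\rho_j^2.
\]
The upper bound is met by $K_j$ with shifts depending only on $\Omega$ and $j$.
\end{theorem}
\begin{proof}
We begin with the upper bound. On the class we have $A+A^H\preceq-2I$. The matrix $X$ is dominated by the solution of \eqref{ric} with $B=0$, so $\|X\|\le\nu^2/2$. The same argument and Theorem \ref{thm:err}, applied to the dual equation, give $\|P_j\|\le\nu^2/2$. By the theorem of Crouzeix and Palencia \cite{CP}, $\|\theta(A_\star)\|$ is at most $1+\sqrt2$ times the maximum of $|\theta|$ on the numerical range of $A_\star$. Thus \eqref{err} yields
\[
\|K-K_j\|\le\tfrac58(1+\sqrt2)^2\,\nu^7\max_\Omega|\theta|^2.
\]
The constant is less than $4$. Nearly optimal shifts and Theorem \ref{thm:exact}(a) give the bound.

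For the lower bound, fix an algorithm with at most $N$ queries and worst-case error $\omega$. Take $\ell,\tau$ and the triple of Lemma \ref{lem:fekete}, and form \eqref{test} with $\chi=1$, padded to order $n$. Then $\tau\le1/24$, $\|B\|^2\le\tau$ and $\|C\|^2\le1/2$. The matrix $A$ is diagonal, and its numerical range lies in $\Omega'$.

\emph{Step 1: the perturbed equations belong to the class.} Let $\Delta=ww^H$ with any unit vector $w$. For complex $t$ with $|t|\le1/2$, consider the map
\[
Y\mapsto\int_0^\infty e^{\mu(A^H+t\Delta)}\,(C^HC-YBB^HY)\,e^{\mu(A+t\Delta)}\,d\mu.
\]
Its fixed points are the solutions of \eqref{pert}. Both exponentials have norm at most $e^{-\mu/2}$. So the map sends the ball $\|Y\|\le1$ into itself and has Lipschitz constant at most $2\tau$ there. The iterates starting from $0$ converge uniformly in $t$ to the only fixed point $X(t)$ in the ball. Hence $X(t)$ is holomorphic for $|t|<1/2$ and Hermitian for real $t$. As $\|X_D\|\le\|c\|^2/2<1$, Lemma \ref{lem:sens} gives $X(0)=X_D\otimes Q_0$.

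For $t\in[-\tau,\tau]$, the matrices $A+t\Delta$ and $A+t\Delta-BB^HX(t)$ differ from $A$ by at most $2\tau$ in norm. By convexity, $\Omega$ contains every point within distance $2\tau$ of $\Omega'$. So both numerical ranges lie in $\Omega$. Consequently $X(t)$ is the stabilizing solution, $(A+t\Delta,B,C)\in\mathcal C_n(\Omega,\nu)$, and the gain is $K(t)=X(t)B$.

\emph{Step 2: an uninspected direction changes the gain.} Run the algorithm on $(A,B,C)$ and call its output $\hat K$. The eigenvectors of $I_\ell\otimes\Sigma$ with eigenvalues above $1/5$ span a space of dimension $\ell r>N$. Choose the unit vector $w$ in the intersection of this space with the space $\mathcal W$ of Lemma \ref{lem:blind}. That lemma and the continuity of $K(t)$ imply
\begin{equation}\label{flat}
\|K(t)-\hat K\|\le\omega\qquad\text{for }-\tau\le t\le\tau.
\end{equation}
Lemma \ref{lem:sens} gives $2\re\tr(E^H\dot K(0))\ge\varepsilon^2/5$. The matrix $E$ has at most $r$ nonzero columns, and $\|E\|\le2\sqrt\tau\le1/2$. Therefore
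\begin{equation}\label{slope}
\|\dot K(0)\|\ge\frac{\varepsilon^2}{5r}\ge\frac{\tau^3\rho_j^2}{20r}.
\end{equation}

\emph{Step 3: from the derivative to the error.} Let $f(t)=x^H(K(t)-\hat K)y$, with unit vectors $x,y$ such that $|f'(0)|=\|\dot K(0)\|$. Since $\|K(t)\|\le1$ for $|t|<1/2$, the $k$th Taylor coefficient of $f$ is at most $2^k$ in modulus for $k\ge1$. By \eqref{flat}, the Taylor polynomial $f_d$ of degree $d$ is bounded by $\omega+2(2\tau)^{d+1}$ on $[-\tau,\tau]$. Bernstein's inequality states that $|f_d'(0)|\le(d/\tau)\max_{[-\tau,\tau]}|f_d|$. With \eqref{slope} we obtain
\[
\omega\ge\frac{\tau^4\rho_j^2}{20rd}-2(2\tau)^{d+1}.
\]
Take $d=6r\ell$. As $\kappa\ge3$, we have $d\le r/(2\tau)$, so the first term is at least $\tau^5\rho_j^2/(10r^2)$. Further, $d+1\ge2j+5+6r$, $(2\tau)^j\le\rho_j$ and $2\tau\le1/12$. Hence
\[
2(2\tau)^{d+1}\le64\cdot12^{-6r}\,\tau^5\rho_j^2\le\frac{\tau^5\rho_j^2}{20r^2}.
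\]
Thus $\omega\ge\tau^5\rho_j^2/(20r^2)$, which is the assertion.
\end{proof}

\begin{remark}
Since $\rho_{i+j}\le\rho_i\rho_j$ and $(2\kappa)^{-j}\le\rho_j\le\rho_1^j$, the limit $\rho=\lim\rho_j^{1/j}$ exists and lies in $(0,1)$. Fix $\Omega,\nu,m,p$. By Theorem \ref{thm:rate}, the number of queries which is necessary and sufficient to guarantee $\|K-\hat K\|\le\mathrm{tol}$ on $\mathcal C_n(\Omega,\nu)$ for all $n$ is
\[
(1+o(1))\,\min\{p,2m\}\,\frac{\log(1/\mathrm{tol})}{2\log(1/\rho)}\qquad\text{as }\mathrm{tol}\to0.
\]
For a single input, the second output doubles this cost, and further outputs leave it unchanged.
\end{remark}

\section{Concluding Remarks}
The Riccati ADI gain can be computed with $\min\{p,2m\}$ solves per shift, and for generic data of large order no deterministic algorithm in our model needs fewer. With this implementation, Riccati ADI has the best worst-case rate per solve on the classes $\mathcal C_n(\Omega,\nu)$. No low-rank property of $X$ enters either statement.

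We have counted right-hand sides in exact complex arithmetic. Running times also depend on the cost of factorizations, and we report no timings and no rounding error analysis. Theorem \ref{thm:rate} does not cover randomized algorithms or sets $\Omega$ without interior, and we have not tried to optimize its polynomial factor.

\end{document}
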